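# A Dichotomy for Exact Learning of Lightweight Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konev, Lutz, Ozaki and Wolter showed that $\mathcal{EL}$ ontologies can be learned in polynomial time with membership and equivalence queries if existential restrictions are confined to one side of concept inclusions, but not if they occur freely on both. We ask how much of the two sides can be combined. For fragments given by a class of admissible concept shapes for each side, we prove three results. (1) A fragment of $\mathcal{EL}$ is learnable in polynomial time if the restrictions on the left have bounded size, or those on the right are unqualified, or those on the left have bounded depth and those on the right have bounded size. (2) No other fragment of $\mathcal{EL}$ is learnable with polynomially many queries of polynomial size. In particular, $\mathcal{EL}$ ontologies of role depth one are not. (3) With inverse roles, a fragment that admits any existential restriction on the right is polynomial query learnable exactly when it is contained in DL-Lite$^\exists_{\sf horn}$. All lower bounds are unconditional.

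## 1 Introduction

An ontology in a description logic, also called a TBox, describes a domain by concept inclusions $C\sqsubseteq D$. The lightweight logics of the $\mathcal{EL}$ and DL-Lite families build concepts from conjunction and existential restrictions $\exists r.C$. They differ mainly in which restrictions they allow on which side of an inclusion. The profiles OWL 2 QL and OWL 2 RL, for instance, are each specified by one grammar for left-hand sides and another for right-hand sides.

Konev, Lutz, Ozaki and Wolter (2018), cited as KLOW below, model the construction of a TBox as exact learning in the sense of Angluin (1987). An engineer who knows only the vocabulary asks a domain expert whether an inclusion follows from the target TBox, and whether a hypothesis is equivalent to it. KLOW prove that $\mathcal{EL}$ TBoxes are polynomial time learnable in two situations: when existential restrictions occur only on the left (the logic $\mathcal{EL}_{\sf lhs}$), and when those on the left all have the form $\exists r.\top$. Full $\mathcal{EL}$ is not even polynomial query learnable. They attribute this to the interaction between the two sides.

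Their hard TBoxes nest existential restrictions to unbounded depth on both sides, while their learnable ones allow almost nothing on one side. This raises the question of *how much interaction is too much*. It would be natural to expect that bounding the nesting depth restores learnability, or that keeping either side small does. Both expectations are wrong.

We consider fragments $(\mathcal L,\mathcal R)$, where $\mathcal L$ and $\mathcal R$ are the classes of concepts admitted on the left and on the right. We require only that these classes be closed under conjunction, renaming and simplification (Definition 3). Such a class is

- (a) *unqualified* if all its existential restrictions have the form $\exists r.\top$;
- (b) *bounded* if its existential restrictions have bounded size;
- (c) *shallow* if its concepts have bounded depth.

Each property implies the next, and none limits the number of top-level conjuncts. Our main result is that these properties determine learnability for every fragment of $\mathcal{EL}$, as shown in Figure 1.

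| | $\mathcal R$ unqualified | $\mathcal R$ bounded, not unqualified | $\mathcal R$ not bounded |
|---|---|---|---|
| $\mathcal L$ bounded | yes | yes | yes |
| $\mathcal L$ shallow, not bounded | yes | yes | **no** |
| $\mathcal L$ not shallow | yes | **no** | **no** |

*Figure 1: The fragments of $\mathcal{EL}$. "Yes" means polynomial time learnable, and "no" means not polynomial query learnable.*

Thus $\mathcal{EL}$ is hard already at depth one. The two sides also behave differently. Inclusions $\exists r.A\sqsubseteq B$ can safely be combined with arbitrary right-hand sides, whereas adding inclusions $A\sqsubseteq\exists r.B$ to $\mathcal{EL}_{\sf lhs}$ destroys learnability.

Section 2 contains the preliminaries. Section 3 treats the first row of Figure 1 by a reduction to an algorithm of KLOW, and Section 4 gives one algorithm for the remaining positive entries. Section 5 proves the negative entries. The construction of KLOW hides a long path that occurs on both sides, so two different constructions are needed here.

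In Section 6 we add inverse roles. Among fragments with an existential restriction on the right, the logic DL-Lite$^\exists_{\sf horn}$ learned by KLOW turns out to be the unique maximal polynomial query learnable one. Just beyond it, even a single propositional Horn clause cannot be learned when the rest of the TBox is known. We discuss related work in Section 7 and open questions in Section 8. One proof is deferred to the appendix.

## 2 Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{ELI}$ *concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, where $r$ is a role. We call $C$ the *filler* of $\exists r.C$. $\mathcal{EL}$ concepts use no inverse roles. A *TBox* is a finite set of concept inclusions (CIs); we do not consider role inclusions. The semantics is the usual one. Entailment of CIs is decidable in polynomial time in $\mathcal{EL}$ (Baader et al., 2005).

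We identify a concept $C$ with its tree, whose nodes are labelled with sets of concept names and whose edges are labelled with roles. An element satisfies $C$ iff there is a homomorphism from this tree that sends the root to that element. We write $C_u$ for the subtree at node $u$. The *depth* of $C$ is that of its tree. The *size* $|C|$ is the number of nodes plus the number of label entries, and sizes of CIs and TBoxes are obtained by summation. A *pruning* of $C$ results from deleting label entries and subtrees.

The *canonical model* $\mathcal I_{C,\mathcal T}$ is built from the tree of $C$ by fairly repeating the following step. If $L\sqsubseteq R\in\mathcal T$ and an element satisfies $L$ but not $R$, attach a fresh copy of $R$ by identifying its root with that element. The result is a tree in which every edge carries one role. The next lemma is standard (KLOW, Section 2.2).

**Lemma 1.** *$\mathcal I_{C,\mathcal T}$ is a model of $\mathcal T$. For every model $\mathcal J$ of $\mathcal T$ and every $x\in C^{\mathcal J}$, it has a homomorphism to $\mathcal J$ sending the root to $x$. Hence $\mathcal T\models C\sqsubseteq D$ iff the root of $\mathcal I_{C,\mathcal T}$ satisfies $D$.*

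Call $\exists r.E$ *generating* for $\mathcal T$ if it occurs, possibly nested, in a right-hand side of $\mathcal T$. In $\mathcal{EL}$, the steps performed below an element do not depend on anything above it. So the subtree of $\mathcal I_{C,\mathcal T}$ at a node $u$ of $C$ is a canonical model of $C_u$. Likewise, an $r$-successor that is not a node of $C$ is the root of a canonical model of $E$, where $\exists r.E$ is the generating restriction that created it. This gives the following well-known fact.

**Lemma 2.** *In $\mathcal{EL}$, if $\mathcal T\models C\sqsubseteq\exists r.D$, then $\mathcal T\models E\sqsubseteq D$ for some $\exists r.E$ that is either a top-level conjunct of $C$, or generating with $\mathcal T\models C\sqsubseteq\exists r.E$.*

### 2.2 Fragments

**Definition 3.** A set $\mathcal C$ of $\mathcal{EL}$ concepts is a *shape class* if

1. it contains $\top$ and all concept names, and $C\sqcap D\in\mathcal C$ iff $C,D\in\mathcal C$;
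2. $\exists r.C\in\mathcal C$ implies $C\in\mathcal C$;
3. it is closed under replacing an occurrence of a role name by any role name;
4. it is closed under replacing an occurrence of a concept name or of an existential restriction by any concept name or by $\top$.

An *$\mathcal{EL}$ fragment* is a pair $(\mathcal L,\mathcal R)$ of shape classes. Its TBoxes consist of CIs $L\sqsubseteq R$ with $L\in\mathcal L$ and $R\in\mathcal R$. *$\mathcal{ELI}$ fragments* are defined in the same way, with arbitrary roles in Condition 3.

**Example 4.** Any bound on the depth of concepts, or on the size, branching or number of labels of fillers, defines a shape class. The logic $\mathcal{EL}_{\sf lhs}$ is a fragment in which $\mathcal R$ has no existential restrictions. The logic DL-Lite$^\exists_{\sf horn}$ is the largest $\mathcal{ELI}$ fragment with unqualified $\mathcal L$. Its left-hand sides are conjunctions of *basic concepts*, that is, of concept names and concepts $\exists r.\top$.

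A *path* is a concept $\exists r_1\cdots\exists r_m.\top$, and a *star* is a concept $\exists r.(A_1\sqcap\dots\sqcap A_m)$.

**Lemma 5.** *Let $\mathcal C$ be a shape class.*

1. *If $\mathcal C$ contains an existential restriction, it contains all $\exists r.\top$. If it is not unqualified, it contains all $\exists r.A$.*
2. *If $\mathcal C$ is not shallow, it contains all paths.*
3. *If $\mathcal C$ is shallow but not bounded, it contains all stars.*

*Proof.* Points 1 and 2 follow by applying Conditions 3 and 4 to a witnessing concept. For Point 3, restrictions of bounded depth and unbounded size contain fillers with arbitrarily many conjuncts. The restrictions with these fillers belong to $\mathcal C$ by Conditions 1 and 2. Replace the conjuncts by distinct fresh concept names, and then rename or delete these as required. ∎

### 2.3 Exact Learning

A learner for an $\mathcal{EL}$ fragment is a deterministic algorithm that is given the signature $\Sigma$ of a target TBox $\mathcal T$ from the fragment, and must output an equivalent TBox. It may pose two kinds of queries.

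- A *membership query* is an $\mathcal{EL}$ CI over $\Sigma$. The oracle says whether $\mathcal T$ entails it.
- An *equivalence query* is an $\mathcal{EL}$ TBox $\mathcal H$ over $\Sigma$. The oracle confirms $\mathcal H\equiv\mathcal T$ or returns a *counterexample*. This is an $\mathcal{EL}$ CI over $\Sigma$ on which $\mathcal H$ and $\mathcal T$ *disagree*, meaning that exactly one of them entails it. It is *positive* if $\mathcal T$ entails it.

For $\mathcal{ELI}$ fragments, read $\mathcal{ELI}$ throughout. Thus the protocol is fixed and only the class of targets varies, as in KLOW's treatment of acyclic TBoxes.

A fragment is *polynomial time learnable* if, for some learner, the time used up to any step is polynomial in $|\mathcal T|$ and the size of the largest counterexample received so far. It is *polynomial query learnable* if such a bound holds for the total size of the queries. Every query counts as having size at least one.

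We use the following result from KLOW (Section 4), specialised to targets without role inclusions.

**Theorem 6 (KLOW).** *DL-Lite$^\exists_{\sf horn}$ TBoxes are polynomial query learnable when queries and counterexamples are in DL-Lite$^\exists_{\sf horn}$. Without inverse roles, they are polynomial time learnable. In both cases every hypothesis is entailed by the target.*

We admit the empty conjunction $\top$ as a left-hand side. This is inessential. It can be simulated by a fresh name $X$ that is added to all left-hand sides and to all nodes of right-hand sides, together with the CIs $B\sqsubseteq X$ for basic $B$ and $\exists r.\top\sqsubseteq\exists r.X$.

## 3 Learning TBoxes with Bounded Left-Hand Sides

Let $\mathcal T$ be an $\mathcal{EL}$ TBox whose left-hand sides use only existential restrictions of size at most $k$, where $k\ge2$ is a constant. The learner can give names to all such restrictions. The definitions of these names are not in DL-Lite$^\exists_{\sf horn}$, but their effect can be compiled into the right-hand sides.

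Let $\mathcal A$ consist of the concept names in $\Sigma$ and all existential restrictions over $\Sigma$ of size at most $k$. This set has polynomial size. Take a fresh name $X_F$ for every restriction $F\in\mathcal A$, and put $X_A=A$ for concept names. We use three translations.

- $C^\downarrow$ results from $C$ by substituting $F$ for each $X_F$.
- For a conjunction $C$ of members $F$ of $\mathcal A$, the concept $C^\uparrow$ is the conjunction of their names $X_F$.
- For $D$ over $\Sigma$, the concept $D^*$ results from adding to each node $u$ all $X_F$ with $\mathcal T\models D_u\sqsubseteq F$.

Define a DL-Lite$^\exists_{\sf horn}$ TBox of polynomial size by
$$\mathcal T^+=\{L^\uparrow\sqsubseteq R^*\mid L\sqsubseteq R\in\mathcal T\}\cup\{X_F\sqsubseteq F^*\mid F\in\mathcal A\}\cup\{\exists r.\top\sqsubseteq X_{\exists r.\top}\mid r\in\Sigma\}.$$
Then $(\mathcal T^+)^\downarrow\equiv\mathcal T$.

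**Lemma 7.** *For every DL-Lite$^\exists_{\sf horn}$ CI $\beta$ without inverse roles over the signature of $\mathcal T^+$, we have $\mathcal T^+\models\beta$ iff $\mathcal T\models\beta^\downarrow$.*

*Proof.* Substitution preserves entailment, so the direction from left to right holds for all CIs.

For the converse, we may assume that the left-hand side $K$ of $\beta$ is a conjunction of names, because $\mathcal T^+\models\exists r.\top\equiv X_{\exists r.\top}$. Let $\mathcal I=\mathcal I_{K,\mathcal T^+}$. We show that $X_F^{\mathcal I}=F^{\mathcal I}$ for each $F=\exists r.E\in\mathcal A$. The inclusion $\subseteq$ follows from $X_F\sqsubseteq F^*$.

Suppose that $x$ has an $r$-successor $y\in E^{\mathcal I}$. The edge $(x,y)$ was created as a copy of an edge $(u,v)$ of some right-hand side $D^*$. The subtree at $y$ is a canonical model of $(D^*)_v$, so $\mathcal T^+\models(D^*)_v\sqsubseteq E$. By the first direction, $\mathcal T\models D_v\sqsubseteq E$, and hence $\mathcal T\models D_u\sqsubseteq F$. Therefore $X_F$ labels $u$ in $D^*$, and $x\in X_F^{\mathcal I}$.

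It follows that $\mathcal I$ interprets every $C$ and $C^\downarrow$ alike, so it is a model of $\mathcal T$. If $\mathcal T\models\beta^\downarrow$, then $\mathcal I$ satisfies $\beta$, and Lemma 1 gives $\mathcal T^+\models\beta$. ∎

Counterexamples may have arbitrary left-hand sides. The next lemma brings them into the required form.

**Lemma 8.** *Let $\mathcal T\models\mathcal H$, and let $C\sqsubseteq D$ be a positive counterexample. For each node $u$ of $C$, let $K_u$ be the conjunction of all $F\in\mathcal A$ with $\mathcal H\models C_u\sqsubseteq F$. Then some $K_u\sqsubseteq F$ is a positive counterexample, where $F$ is in $\mathcal A$ or is an existential restriction occurring in $D$.*

*Proof.* Assume not. Define $\mathcal I$ on the nodes and edges of $C$, making $A$ true at $u$ iff $A$ is a conjunct of $K_u$. For every generating $\exists r.E$ with $\mathcal T\models K_u\sqsubseteq\exists r.E$, add an $r$-edge from $u$ to the root of a fresh copy of $\mathcal I_{E,\mathcal T}$.

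Let $F$ be a conjunction of members of $\mathcal A$ and of restrictions occurring in $D$. We show by induction on $F$ that
$$u\in F^{\mathcal I}\quad\text{implies}\quad\mathcal H\models C_u\sqsubseteq F.\tag{$*$}$$
Only the case $F=\exists r.F'$ needs an argument. If the witness is a node of $C$, use the induction hypothesis. Otherwise $\mathcal T\models K_u\sqsubseteq F$. By assumption $\mathcal H\models K_u\sqsubseteq F$, and so $\mathcal H\models C_u\sqsubseteq F$.

Now let $L\sqsubseteq R\in\mathcal T$ and $u\in L^{\mathcal I}$. By $(*)$, all conjuncts of $L$ are conjuncts of $K_u$, so $\mathcal T\models K_u\sqsubseteq R$. The top-level concept names of $R$ are then conjuncts of $K_u$ by assumption, and its top-level existential restrictions hold at $u$ by construction. Thus $\mathcal I\models\mathcal T$. The root satisfies $C$ and hence $D$. By $(*)$ we obtain $\mathcal H\models C\sqsubseteq D$, a contradiction. ∎

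**Theorem 9.** *Every $\mathcal{EL}$ fragment with bounded $\mathcal L$ is polynomial time learnable.*

*Proof.* Run the learner of Theorem 6 for the target $\mathcal T^+$, and answer its membership queries using Lemma 7. When it proposes $\mathcal H^+$, ask the equivalence query $\mathcal H=(\mathcal H^+)^\downarrow$, and stop if this is accepted.

Otherwise the counterexample is positive, since $\mathcal T\models\mathcal H$. Find $K_u\sqsubseteq F$ as in Lemma 8 by trying all candidates, and return $K_u^\uparrow\sqsubseteq F$. This CI follows from $\mathcal T^+$ by Lemma 7. It does not follow from $\mathcal H^+$, since substitution preserves entailment.

If the simulated learner halts with output $\mathcal H^+$, output $(\mathcal H^+)^\downarrow$. All steps take polynomial time. ∎

## 4 Learning TBoxes with Bounded Right-Hand Sides

We treat two cases together. In each we fix a set $\mathcal G$ of polynomial size and a constant $d$.

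- **Case I:** $\mathcal L$ is shallow and $\mathcal R$ is bounded. Then $\mathcal G$ consists of the concept names in $\Sigma$ and all existential restrictions over $\Sigma$ up to the size bound of $\mathcal R$, and $d$ is the depth bound of $\mathcal L$.
- **Case II:** $\mathcal R$ is unqualified. Then $\mathcal G$ consists of the concept names in $\Sigma$ and all $\exists r.\top$ with $r\in\Sigma$, and $d=0$.

After splitting right-hand sides, all CIs of $\mathcal T$ have the form $L\sqsubseteq g$ with $g\in\mathcal G$. All generating restrictions belong to $\mathcal G$. In this section, a *filler* is the filler of a member of $\mathcal G$. Every filler is a conjunction of members of $\mathcal G$. Put
$$\mathrm{cl}(C)=\{g\in\mathcal G\mid\mathcal T\models C\sqsubseteq g\}.$$
The learner can compute this set by membership queries.

The algorithm follows the scheme of Angluin et al. (1992), with products in place of intersections as in KLOW's algorithm for $\mathcal{EL}_{\sf lhs}$. Plain products of counterexamples are no longer adequate, however.

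**Example 10.** Let $\mathcal T$ consist of $A\sqsubseteq\exists r.B$, $A'\sqsubseteq\exists r.B'$, $B\sqsubseteq\exists r.M$, $B'\sqsubseteq\exists r.M$ and $\exists s.\exists r.\exists r.M\sqsubseteq G$. The consequences $\exists s.A\sqsubseteq G$ and $\exists s.A'\sqsubseteq G$ both stem from the last CI. The product of their left-hand sides is $\exists s.\top$, which has lost their common cause. The implied successors have to be made explicit first.

A *$\mathcal G$-tree* $t$ is a finite tree whose edges are labelled with role names and whose nodes have labels $\ell(u)\subseteq\mathcal G$. Let $C_{t,u}$ be the conjunction of $\ell(u)$ and of all $\exists r.C_{t,v}$ with $v$ an $r$-child of $u$. Define $u\Vdash D$ in the usual way for $\top$ and $\sqcap$. Let $u\Vdash A$ iff $A\in\ell(u)$, and let $u\Vdash\exists r.D$ iff

- (a) $v\Vdash D$ for some $r$-child $v$ of $u$, or
- (b) $\mathcal T\models E\sqsubseteq D$ for some $\exists r.E\in\ell(u)$.

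For the root we write $C_t$, $\ell(t)$ and $t\Vdash D$. Clearly $t\Vdash C_t$, and $u\Vdash D$ implies $\mathcal T\models C_{t,u}\sqsubseteq D$. The relation $\Vdash$ is preserved by homomorphisms of $\mathcal G$-trees, that is, by maps that preserve the root, the edges and the label entries.

**Definition 11.** A $\mathcal G$-tree $t$ is *closed* if

1. $\ell(u)=\mathrm{cl}(C_{t,u})$ for every non-root node $u$, and
2. $t\Vdash g$ implies $g\in\ell(t)$ for all $g\in\mathcal G$.

It *violates* $L\sqsubseteq g$ if $t\Vdash L$ and $g\notin\ell(t)$. It is *violating* if it violates some CI of $\mathcal T$.

The second point of the next lemma allows the learner to test the last property.

**Lemma 12.** *Let $t$ be closed.*

1. *For non-root nodes $u$, we have $u\Vdash D$ iff $\mathcal T\models C_{t,u}\sqsubseteq D$.*
2. *$t$ is violating iff $\mathrm{cl}(C_t)\neq\ell(t)$.*

*Proof.* Point 1 follows from Lemma 2 by induction on $D$, since $\ell(u)$ contains every concept name and every generating restriction implied by $C_{t,u}$.

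For Point 2, if $t$ violates $L\sqsubseteq g\in\mathcal T$, then $g\in\mathrm{cl}(C_t)\setminus\ell(t)$. Now suppose that $t$ is not violating. Take an element $\rho$ satisfying exactly the concept names in $\ell(t)$. Give it an $r$-edge to a canonical model of $C_{t,v}$ for each $r$-child $v$ of the root, and to a canonical model of $E$ for each $\exists r.E\in\ell(t)$. By Point 1, $\rho$ satisfies $D$ iff $t\Vdash D$. We have therefore built a model of $\mathcal T$ in which $\rho$ satisfies $C_t$. So $t\Vdash g$ for every $g\in\mathrm{cl}(C_t)$, and closedness gives $\mathrm{cl}(C_t)=\ell(t)$. ∎

The *expansion* $t^d$ is built level by level. For every node $u$ of depth less than $d$, old or new, and every $\exists r.E\in\ell(u)$, add a new $r$-child with label $\mathrm{cl}(E)$. This multiplies the number of nodes by at most $(|\mathcal G|+1)^d$. The concept of a new child is equivalent to $E$ under $\mathcal T$. Hence expansion preserves closedness and does not change $\Vdash$ at old nodes.

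The *product* $t\otimes t'$ has the pair of roots as its root. The $r$-children of $(u,u')$ are the pairs of an $r$-child of $u$ in $t^d$ and an $r$-child of $u'$ in $t'^d$. The label of $(u,u')$ is $\ell(u)\cap\ell(u')$.

**Lemma 13.** *If $t$ and $t'$ are closed, then so is $t\otimes t'$. Moreover, for $L\in\mathcal L$ we have $t\otimes t'\Vdash L$ iff $t\Vdash L$ and $t'\Vdash L$.*

*Proof.* The projections to $t^d$ and $t'^d$ are homomorphisms. So any $g$ that Definition 11 requires at $(u,u')$ is required at both $u$ and $u'$, which gives closedness. The projections also give the direction from left to right.

For the converse we show, by induction on $D$, that $u\Vdash D$ and $u'\Vdash D$ imply $(u,u')\Vdash D$. In Case I we do this for pairs at depth $i$ and concepts of depth at most $d-i$. Let $D=\exists r.D'$. If clause (a) applies to both nodes, use the induction hypothesis.

In Case I this is always so. Indeed $i<d$, and whenever (b) applies, the child added by the expansion witnesses (a) by Lemma 12.

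In Case II, if (b) applies to one of the nodes, then $\mathcal T\models\top\sqsubseteq D'$. Both labels contain $\exists r.\top$ by closedness, so (b) applies to $(u,u')$. ∎

Deleting a leaf preserves closedness. For closed violating $t$, let $\min(t)$ be obtained by deleting leaves as long as the tree remains violating. Then no proper ancestor-closed part of $\min(t)$ is violating. A witness for $t\Vdash L$ uses at most $|L|$ nodes, so $\min(t)$ has at most $|\mathcal T|$ nodes.

We say that $t$ *respects* a list $t_1,\dots,t_m$ if $t\Vdash C_{t_i}$ implies $\mathrm{cl}(C_{t_i})\subseteq\ell(t)$ for all $i$.

> **Algorithm 1.**
> 1. Start with the empty list and with $\mathcal H=\mathcal H_0=\{E\sqsubseteq g\mid E\text{ a filler},\ g\in\mathrm{cl}(E)\}$.
> 2. Ask the equivalence query $\mathcal H$. If it is accepted, return $\mathcal H$.
> 3. From the counterexample, compute a closed violating $t$ that respects the current list $t_1,\dots,t_m$.
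> 4. If there is an $i$ such that $t\not\Vdash C_{t_i}$ and $t_i\otimes t$ is violating, replace the first such $t_i$ by $\min(t_i\otimes t)$. Otherwise append $\min(t)$.
> 5. Set $\mathcal H=\mathcal H_0\cup\{C_{t_i}\sqsubseteq g\mid t_i\text{ in the list},\ g\in\mathrm{cl}(C_{t_i})\}$ and go to Line 2.

Since $\mathcal T\models\mathcal H$ throughout, all counterexamples are positive.

### Polynomial Time Bound on the Algorithm

We first show how to carry out Line 3, and then bound the number of iterations.

**Lemma 14.** *Line 3 can be implemented in polynomial time using membership queries.*

*Proof.* Let $C\sqsubseteq D$ be the counterexample. Define $\mathrm{cl}_{\mathcal H}$ like $\mathrm{cl}$, with $\mathcal H$ in place of $\mathcal T$. Call a concept $F$ *settled* if $\mathrm{cl}_{\mathcal H}(F_v)=\mathrm{cl}(F_v)$ for all nodes $v$ of $F$. Fillers are settled because $\mathcal H_0\subseteq\mathcal H$.

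For settled $F$, the entailment $\mathcal T\models F\sqsubseteq D'$ implies $\mathcal H\models F\sqsubseteq D'$. This follows by induction on $D'$: the restriction $\exists r.E$ provided by Lemma 2 satisfies $\mathcal H\models F\sqsubseteq\exists r.E$, and $E$ is settled.

Hence $C$ is not settled. Choose a lowest node $u$ with $\mathrm{cl}_{\mathcal H}(C_u)\neq\mathrm{cl}(C_u)$. Let $t$ be the tree of $C_u$ with labels $\ell(v)=\mathrm{cl}_{\mathcal H}(C_v)$. Then $\mathcal H\models C_{t,v}\equiv C_v$ for all $v$. This gives Condition 1 of Definition 11, and also $\mathrm{cl}(C_t)\ne\ell(t)$.

Since fillers are settled, an induction on $D'$ shows that $v\Vdash D'$ implies $\mathcal H\models C_v\sqsubseteq D'$. At the root, taking $D'=g$ gives Condition 2, and taking $D'=C_{t_i}$ shows that $t$ respects the list. Finally, $t$ is violating by Lemma 12. ∎

**Lemma 15.** *At all times, if $t_j$ violates $L\sqsubseteq g\in\mathcal T$ and $i<j$, then $t_i\not\Vdash L$. Hence the list has at most as many entries as $\mathcal T$ has CIs.*

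*Proof.* We first observe that if the tree $t$ from Line 3 violates $L\sqsubseteq g$ and $t_i\Vdash L$, then $i$ passes the test in Line 4. Indeed, $t_i\otimes t$ violates $L\sqsubseteq g$ by Lemma 13. Moreover $g\in\mathrm{cl}(C_{t_i})\setminus\ell(t)$, so $t\not\Vdash C_{t_i}$ because $t$ respects the list.

If $\min(t)$ is appended, then no index passed the test. Every CI violated by $\min(t)$ is violated by $t$, so the invariant is preserved.

Now let $t_j$ be replaced by $t'=\min(t_j\otimes t)$. As $t'\Vdash L$ implies $t_j\Vdash L$, the invariant still holds between position $j$ and later positions. If $t'$ violates $L\sqsubseteq g$, then so does $t_j$ or $t$. In the first case, the invariant gives $t_i\not\Vdash L$ for all $i<j$. In the second case, the observation gives this, because $j$ was the first index to pass the test.

All entries are violating, and by the invariant no two violate the same CI. This bounds the length. ∎

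**Lemma 16.** *Each position of the list is replaced only polynomially often.*

*Proof.* Let $t'=\min(t_i\otimes t)$ replace $t_i$. Then $\ell(t')\subseteq\ell(t_i)$. Suppose that the root labels are equal, and let $t'$ violate $L\sqsubseteq g$.

Let $h\colon t'\to t_i^d$ be the projection, and let $s$ consist of the nodes of $t_i$ in its image. Then $s$ is ancestor-closed, and $h$ maps $t'$ into $s^d$. Hence $s^d\Vdash L$, so $s\Vdash L$, and $s$ violates $L\sqsubseteq g$. By minimality $s=t_i$. Thus $t'$ has at least as many nodes as $t_i$.

If the numbers of nodes are equal, then $h$ is an isomorphism between the underlying trees of $t'$ and $t_i$, and $\ell(v)\subseteq\ell(h(v))$ for all $v$. One of these inclusions is strict, because $t\Vdash C_{t'}$ by the other projection while $t\not\Vdash C_{t_i}$.

Every replacement therefore lexicographically increases the triple
$$(-\text{size of the root label},\ \text{number of nodes},\ -\text{total size of the labels}).$$
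Its components have absolute value at most $|\mathcal G|$, $|\mathcal T|$ and $|\mathcal G|\cdot|\mathcal T|$. ∎

Expansions and products have polynomial size because $d$ is constant. The relation $\Vdash$ can be evaluated bottom-up with membership queries, and Lemma 12 provides the test for being violating. Lemmas 14 to 16 thus give the result of this section.

**Theorem 17.** *An $\mathcal{EL}$ fragment is polynomial time learnable if $\mathcal L$ is shallow and $\mathcal R$ is bounded, or if $\mathcal R$ is unqualified.*

## 5 Limits of Polynomial Learnability

In all our lower bounds the oracle answers according to a very large TBox $\mathcal T_\infty$. It plays the part of KLOW's intersection TBox, although the targets need not entail it. As KLOW point out, the counterexamples have to remain small, since large ones entitle the learner to larger queries. The next lemma is a probabilistic form of the certificate argument of Hegedűs (1995) and Hellerstein et al. (1996).

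**Lemma 18.** *Let $q=q(n)$ be a polynomial and $\varepsilon=n^{-\omega(1)}$. Suppose that for infinitely many $n$ there are a TBox $\mathcal T_\infty$ and a random TBox $\mathcal T$ from the fragment, both with signature $\Sigma_n$, such that $|\mathcal T|\le q$ and*

- *(A1) for every CI $\alpha$ over $\Sigma_n$, the probability that $\mathcal T$ and $\mathcal T_\infty$ disagree on $\alpha$ is at most $\varepsilon|\alpha|$;*
- *(A2) every TBox over $\Sigma_n$ that agrees with $\mathcal T_\infty$ on all CIs of size at most $q$ has size at least $1/\varepsilon$.*

*Then the fragment is not polynomial query learnable.*

*Proof.* Assume there is a learner. Let the polynomial $p=p(n)\ge1$ bound its total query size for targets and counterexamples of size at most $q$. Choose $n$ with $(p+pq+q)\varepsilon<1$.

Answer membership queries according to $\mathcal T_\infty$. Answer an equivalence query $\mathcal H$ with a CI of size at most $q$ on which $\mathcal H$ and $\mathcal T_\infty$ disagree; it exists by (A2). Stop when the learner halts or is about to exceed total query size $p$.

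The membership queries and counterexamples of this run have total size at most $p+pq$. By (A1), with probability greater than $q\varepsilon$, the TBox $\mathcal T$ agrees with $\mathcal T_\infty$ on all of them. For every such $\mathcal T$ the run is legal. So the learner halts, and all these targets are equivalent to its output. They have size less than $1/\varepsilon$, so by (A2) they all disagree with $\mathcal T_\infty$ on one and the same CI of size at most $q$. This contradicts (A1). ∎

We say that $\mathcal H$ *imitates* $\mathcal T_\infty$ if the two agree on all CIs of size at most $q$. We always take $q$ at least as large as each CI of $\mathcal T_\infty$, so that imitation implies $\mathcal H\models\mathcal T_\infty$.

To verify (A2) in $\mathcal{EL}$, we use models that every imitation must share. A finite acyclic model $\mathcal I$ of $\mathcal T_\infty$ with domain $\Delta$ is *tight* if the following hold.

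1. It has an element $\rho$ without predecessors, and every other element has at most one $r$-successor for each $r$.
2. Each element $x$ satisfies a concept $Q_x$ such that $\mathcal T_\infty\models Q_x\sqsubseteq A$ whenever $x\in A^{\mathcal I}$, and $\mathcal T_\infty\models Q_x\sqsubseteq\exists r.Q_y$ whenever $(x,y)\in r^{\mathcal I}$.

By induction on $D$, we then have $\mathcal T_\infty\models Q_x\sqsubseteq D$ whenever $x\in D^{\mathcal I}$.

**Lemma 19.** *Let $\mathcal I$ be tight and $q\ge\max_x|Q_x|+|\Delta|^2+1$. Then $\mathcal I$ is a model of every $\mathcal{EL}$ TBox $\mathcal H$ that imitates $\mathcal T_\infty$.*

*Proof.* Suppose $L\sqsubseteq R\in\mathcal H$ and $x\in L^{\mathcal I}\setminus R^{\mathcal I}$. We find a pruning $R'$ of $R$ of size at most $|\Delta|^2+1$ that fails at $x$.

For $x\ne\rho$, keep one failing conjunct. If it is $\exists r.E$ and $x$ has no $r$-successor, prune it to $\exists r.\top$. If $x$ has an $r$-successor, continue there with $E$. The result has size at most $|\Delta|$. For $x=\rho$ proceed in the same way, but keep in $E$ one such branch for each $r$-successor.

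Since $\mathcal T_\infty\models Q_x\sqsubseteq L$, we have $\mathcal H\models Q_x\sqsubseteq R'$. This CI has size at most $q$, and $\mathcal I$ shows that $\mathcal T_\infty$ does not entail it. This contradicts imitation. ∎

In both constructions below, the tight models and the concepts $Q_x$ have polynomial size, and we choose $q$ accordingly.

### 5.1 Wide Left-Hand Sides

Assume that $\mathcal L$ contains all stars and that $\mathcal R$ contains all stars or all paths. We hide a random set $S$ of cells of an $n\times n$ matrix. The learner could probe $S$ with subsets on the right or with supersets on the left. We make every subset that misses a column uninformative, and also every superset that contains a row. Any other probe has to guess $n$ random bits.

Order the cells linearly, and let $0$ be an extra element below all of them. We use concept names $P_p$ and role names $e_p$ for cells $p$, and write $P_Z$ for the conjunction of all $P_p$ with $p\in Z$. We also use role names $t_i$ and concept names $G$, $A_i^b$ and $K_{j,p}$, where $1\le i,j\le n$ and $b\in\{0,1\}$. The index $p$ of $K_{j,p}$ is a cell or $0$. Let $\mathcal T_0$ consist of all CIs

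$$\exists e_p.\top\sqsubseteq P_p,\qquad\exists e_p.P_{p'}\sqsubseteq P_{p'},\tag{1}$$
$$K_{j,p}\sqsubseteq\exists e_{p'}.K_{j,p'}\qquad\text{for cells }p'>p\text{ outside column }j,\tag{2}$$
$$A_i^b\sqsubseteq\exists t_i.K_{j,0},\tag{3}$$
$$\exists t_i.P_Z\sqsubseteq A_i^0\qquad\text{for rows }Z.\tag{4}$$

Let $S=\{p_1<\dots<p_m\}$ be a uniformly random set of cells. Put $W_S=P_S$ if $\mathcal R$ contains all stars, and $W_S=\exists e_{p_1}\cdots\exists e_{p_m}.\top$ otherwise. Define
$$\mathcal T_S=\mathcal T_0\cup\{A_i^b\sqsubseteq\exists t_i.W_S\mid i\le n,\ b\in\{0,1\}\}\cup\{\exists t_1.P_S\sqcap\dots\sqcap\exists t_n.P_S\sqsubseteq G\},$$
$$\mathcal T_\infty=\mathcal T_0\cup\{A_1^{z_1}\sqcap\dots\sqcap A_n^{z_n}\sqsubseteq G\mid z\in\{0,1\}^n\}.$$
By Lemma 5, $\mathcal T_S$ belongs to the fragment. By (1) we have $\mathcal T_0\models W_S\sqsubseteq P_S$, so $\mathcal T_S\models\mathcal T_\infty$.

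Let $\mathcal K$ be the interpretation with elements $k_{j,p}$ defined as follows. The element $k_{j,p}$ satisfies $K_{j,p}$. For each cell $p'>p$ outside column $j$, it also satisfies $P_{p'}$ and has an $e_{p'}$-edge to $k_{j,p'}$. Then $\mathcal K\models\mathcal T_\infty$, and $k_{j,p}$ satisfies $D$ iff $\mathcal T_\infty\models K_{j,p}\sqsubseteq D$.

**Lemma 20.** *Condition (A1) holds with $\varepsilon=3n2^{-n}$.*

*Proof.* Let $\alpha$ be $C\sqsubseteq D$, and let $\mathcal I=\mathcal I_{C,\mathcal T_\infty}$. For a node $u$ of $C$, let $Z_u=\{p\mid u\in P_p^{\mathcal I}\}$. For a node $v$ of $D$, let $Y_v$ be the set of cells $p$ such that $P_p$ or $e_p$ occurs in $D_v$. These sets do not depend on $S$. Except with probability at most $(2n+|\alpha|)2^{-n}\le\varepsilon|\alpha|$, the following hold.

- (i) $S$ contains no row and meets every column.
- (ii) If $S\subseteq Z_u$, then $Z_u$ contains a row.
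- (iii) If $Y_v\subseteq S$, then $Y_v$ misses a column.

Here we use that a set containing no row omits at least $n$ cells, and that a set meeting all columns has at least $n$ cells. Assume (i) to (iii) and $\mathcal T_S\models\alpha$. It suffices to show $\mathcal T_\infty\models\alpha$.

Let $\mathcal W$ be the tree of $W_S$ with its labels closed under (1). Its root satisfies exactly the names $P_p$ with $p\in S$. Obtain $\mathcal I'$ from $\mathcal I$ by giving each element that satisfies $A_i^0$ or $A_i^1$ a $t_i$-edge to a fresh copy of $\mathcal W$.

We check that $\mathcal I'\models\mathcal T_S$. By (i), the new edges do not trigger (4), so only the CI for $G$ remains. Let $x$ have a $t_i$-successor $y$ satisfying $P_S$. By (i), $y$ is not the root of a canonical model of some $K_{j,0}$. So $y$ is either new or a node of $C$, and in the latter case (ii) and (4) apply. In both cases $x$ satisfies $A_i^0$ or $A_i^1$. If this holds for all $i$, then $x$ satisfies $G$, because $\mathcal I\models\mathcal T_\infty$.

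Hence the root satisfies $D$ in $\mathcal I'$. Suppose that a witnessing homomorphism enters a copy of $\mathcal W$, sending a node $v$ to its root along a $t_i$-edge from $x$. Then $Y_v\subseteq S$, so $Y_v$ misses some column $j$ by (iii). Send $v$ to $k_{j,0}$, and send each node of $D_v$ entered by an $e_p$-edge to $k_{j,p}$. This is a homomorphism to $\mathcal K$, since all labels and edges below an $e_p$-edge of $\mathcal W$ belong to cells greater than $p$. By (3), $x$ satisfies $\exists t_i.D_v$ already in $\mathcal I$. Thus the root satisfies $D$ in $\mathcal I$, and $\mathcal T_\infty\models\alpha$. ∎

**Lemma 21.** *Every $\mathcal H$ that imitates $\mathcal T_\infty$ has at least $2^n$ CIs.*

*Proof.* For $z\in\{0,1,*\}^n$, extend $\mathcal K$ to $\mathcal I_z$ by an element $\rho$. It has $t_i$-edges to $k_{j,0}$ for all $i$ and $j$, and it satisfies exactly the names $A_i^{z_i}$ with $z_i\ne *$.

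If $z$ contains $*$, then $\mathcal I_z$ is a tight model. For $k_{j,p}$ take the concept $K_{j,p}$, and for $\rho$ take the conjunction of its names and all $\exists t_i.K_{j,0}$. So $\mathcal I_z\models\mathcal H$ by Lemma 19, and in particular $\mathcal K\models\mathcal H$.

If $z\in\{0,1\}^n$, then $\mathcal I_z\not\models\mathcal T_\infty$, so some CI of $\mathcal H$ fails at $\rho$. Suppose that the same CI $L\sqsubseteq R$ fails for distinct $z,z'\in\{0,1\}^n$. Let $z''$ agree with them where they agree, and be $*$ elsewhere. The three interpretations differ only in the names at $\rho$. So in $\mathcal I_{z''}$ the element $\rho$ satisfies $L$ but not $R$, a contradiction. ∎

Lemma 18 now applies. When $W_S=P_S$, all concepts in $\mathcal T_S$ have depth at most one.

**Theorem 22.** *An $\mathcal{EL}$ fragment is not polynomial query learnable if $\mathcal L$ contains all stars and $\mathcal R$ contains all stars or all paths. In particular, $\mathcal{EL}$ TBoxes of depth one are not polynomial query learnable.*

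### 5.2 Deep Left-Hand Sides

Assume that $\mathcal L$ is not shallow and $\mathcal R$ is not unqualified. Small right-hand sides cannot hide anything, but they can generate a full binary tree. If two names both generate such a tree, a secret path on the left behaves like their disjunction.

This alone does not give (A2). A hypothesis can express the same disjunction by a conjunction of many paths, and only large CIs refute that. We therefore use the disjunction to hide a second object, a DNF formula. The following lemma is proved in the appendix.

**Lemma 23.** *For every power of two $n\ge2$, there are a non-constant Boolean function $f$ in $N=n^{O(1)}$ variables and a random DNF formula $\varphi$ of size $n^{O(1)}$ such that*

1. *$\Pr[\varphi(z)\ne f(z)]\le n^{-\log_2 n}$ for every $z\in\{0,1\}^N$;*
2. *every DNF formula for $f$ has at least $2^n$ terms.*

We use role names $r,s,t_1,\dots,t_N$ and concept names $G$ and $A_h^b$, where $0\le h\le n$ and $b\in\{0,1\}$. The concept $V_i^b=\exists t_i.A_n^b$ represents the literal $z_i=b$. For a term or a complete assignment $\tau$, let $V_\tau$ be the conjunction of the concepts for its literals. Let $\mathcal T_0$ contain, for all $h<n$, $b\in\{0,1\}$ and $i\le N$,
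$$A_{h+1}^b\equiv\exists r.A_h^b,\qquad A_{h+1}^b\equiv\exists s.A_h^b,\qquad A_{h+1}^b\sqsubseteq A_h^b,\qquad V_i^0\sqcap V_i^1\sqsubseteq G.$$
Each equivalence stands for two CIs. Their right-to-left directions prevent the learner from finding the secret path one letter at a time.

Choose $\sigma\in\{r,s\}^n$ uniformly, and write $\exists\sigma.\top$ for the corresponding path. Define
$$\mathcal T_{\varphi,\sigma}=\mathcal T_0\cup\{V_\tau\sqcap\exists t_1.\exists\sigma.\top\sqcap\dots\sqcap\exists t_N.\exists\sigma.\top\sqsubseteq G\mid\tau\text{ a term of }\varphi\},$$
$$\mathcal T_\infty=\mathcal T_0\cup\{V_z\sqsubseteq G\mid f(z)=1\}.$$
By Lemma 5, $\mathcal T_{\varphi,\sigma}$ belongs to the fragment.

Let $\mathcal K$ now have elements $k_h^b$. The element $k_h^b$ satisfies $A_{h'}^b$ for all $h'\le h$, and $k_{h+1}^b$ has an $r$-edge and an $s$-edge to $k_h^b$. This is a model of $\mathcal T_0$. So the canonical model of $A_h^b$ and $\mathcal T_0$ has depth at most $h$.

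**Lemma 24.** *For $n\ge16$, Condition (A1) holds with $\varepsilon=2n^{-\log_2 n}$.*

*Proof.* Let $\alpha$ be $C\sqsubseteq D$, and let $\mathcal I=\mathcal I_{C,\mathcal T_0}$. The name $G$ occurs on no left-hand side, and all $t_i$-edges of $\mathcal I$ are edges of $C$. So canonical models for both TBoxes arise from $\mathcal I$ by adding $G$ to some nodes of $C$.

Except with probability at most $|C|2^{-n}$, no downward path in $C$ is labelled $\sigma$. Assume this. We claim that a node $v$ of $C$ satisfies $\exists\sigma.\top$ in $\mathcal I$ iff it satisfies $A_n^0$ or $A_n^1$. The direction from right to left is clear.

For the other direction, take a path $v=v_0,\dots,v_n$ labelled $\sigma$. Let $v_j$ be its last node in $C$, so that $j<n$. Then $v_{j+1}$ was created because $v_j$ satisfies some $A_{h+1}^b$, and it is the root of a canonical model of $A_h^b$. Hence $h\ge n-j-1$, and $v_j$ satisfies $A_{n-j}^b$. Applying the equivalences $j$ times shows that $v$ satisfies $A_n^b$.

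Now consider a node $u$ of $C$. If it satisfies both $V_i^0$ and $V_i^1$ for some $i$, it already satisfies $G$. If it satisfies neither of them for some $i$, then by the claim neither TBox adds $G$. Otherwise $u$ determines an assignment $z$. Then $\mathcal T_\infty$ adds $G$ iff $f(z)=1$, and $\mathcal T_{\varphi,\sigma}$ adds $G$ iff $\varphi(z)=1$.

By Lemma 23, the two canonical models differ with total probability at most $|C|(2^{-n}+n^{-\log_2 n})\le\varepsilon|\alpha|$. ∎

**Lemma 25.** *Every $\mathcal H$ that imitates $\mathcal T_\infty$ has at least $2^n/N$ CIs.*

*Proof.* For $z\in\{0,1\}^N$, extend $\mathcal K$ to $\mathcal I_z$ by an unlabelled element $\rho$ with a $t_i$-edge to $k_n^{z_i}$ for each $i$. If $f(z)=0$, then $\mathcal I_z$ is a tight model, with concepts $A_h^b$ and $V_z$. So $\mathcal I_z\models\mathcal H$, and in particular $\mathcal K\models\mathcal H$. If $f(z)=1$, then $\mathcal I_z\not\models\mathcal T_\infty$. Thus $f(z)=1$ iff some CI of $\mathcal H$ fails at $\rho$ in $\mathcal I_z$.

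The truth at $\rho$ of a concept name or existential restriction depends on at most one coordinate of $z$. So the set of $z$ for which a given concept holds at $\rho$ is empty or a subcube. The set of $z$ for which a given CI fails at $\rho$ is therefore a union of at most $N$ subcubes. This yields a DNF formula for $f$ with at most $N$ terms per CI, and Lemma 23 gives the bound. ∎

Since $2^n/N\ge1/\varepsilon$ for large $n$, Lemma 18 applies again.

**Theorem 26.** *An $\mathcal{EL}$ fragment is not polynomial query learnable if $\mathcal L$ is not shallow and $\mathcal R$ is not unqualified. In particular, neither is the extension of $\mathcal{EL}_{\sf lhs}$ by CIs $A\sqsubseteq\exists r.B$.*

We can now assemble the classification.

**Theorem 27 (Dichotomy).** *An $\mathcal{EL}$ fragment $(\mathcal L,\mathcal R)$ is polynomial time learnable if*

1. *$\mathcal L$ is bounded, or*
2. *$\mathcal L$ is shallow and $\mathcal R$ is bounded, or*
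3. *$\mathcal R$ is unqualified.*

*Otherwise it is not polynomial query learnable.*

*Proof.* The positive part is given by Theorems 9 and 17. Suppose that all three conditions fail. If $\mathcal L$ is not shallow, Theorem 26 applies. If $\mathcal L$ is shallow, then neither class is bounded. By Lemma 5, $\mathcal L$ contains all stars and $\mathcal R$ contains all stars or all paths, so Theorem 22 applies. ∎

The only counterexamples needed in these lower bounds are CIs of $\mathcal T_\infty$ and the CIs $Q_x\sqsubseteq R'$ from Lemma 19. They lie in the fragment whenever the hypothesis does. The lower bounds therefore also hold when all queries and counterexamples are restricted to the fragment.

## 6 Learning TBoxes with Inverse Roles

We turn to $\mathcal{ELI}$ fragments in which $\mathcal R$ contains an existential restriction. The positive case is Theorem 6, adapted to arbitrary counterexamples.

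**Lemma 28.** *Every $\mathcal{ELI}$ fragment with unqualified $\mathcal L$ is polynomial query learnable.*

*Proof.* It suffices to convert a positive counterexample $C\sqsubseteq D$ into one in DL-Lite$^\exists_{\sf horn}$. Read an $r$-edge traversed backwards as an $r^-$-edge. Repeatedly identify two neighbours of a node of $D$ that are reached from it by the same role, provided that the resulting CI is still entailed by $\mathcal T$. This takes polynomially many membership queries. It only strengthens $D$, so the CI remains a counterexample.

Let $h$ be a root-preserving homomorphism from $D$ to $\mathcal I_{C,\mathcal T}$. If two neighbours of a node had the same image, they could be identified, because every edge of $\mathcal I_{C,\mathcal T}$ carries one role. So $h$ is locally injective and, being a map between trees, injective.

Consider an $r$-child $v'$ of a node $v$ such that $u=h(v)$ is a node of $C$ and $h(v')$ is not. By injectivity, all of $D_{v'}$ is mapped outside $C$. The locality lemma of KLOW (Section 2.2) states that in this situation $\mathcal T\models N_u\sqsubseteq\exists r.D_{v'}$, where $N_u$ is the conjunction of the basic concepts true at $u$ in the tree of $C$.

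Together these CIs entail $C\sqsubseteq D$, so one of them is a counterexample. The learner finds one by trying all pairs $(u,v')$. ∎

For the lower bound, assume that $\mathcal L$ is not unqualified. The known part of the target runs a reversible computation along an $r$-chain, and the unknown part forbids one value of a register. On half of the inputs the register takes every value, so it does not matter which one is forbidden. On the other half it takes at most four values.

A *configuration* is a triple $c=(x,y,z)\in\{0,1\}^n\times\mathbb Z_{2^n}\times\mathbb Z_{4^n}$, written with $4n$ bits. It is *even* or *odd* according to the number of ones in $x$. Define a permutation by $\pi(x,y,z)=(x,y',z+1)$, where
$$y'=\begin{cases}y+1&\text{if }z=0,\\-y&\text{if }z=j2^n\text{ and }x_j=1\text{ for some }1\le j\le n,\\y&\text{otherwise.}\end{cases}$$
A full round of the clock $z$, starting at $0$, maps $y$ to $y+1$ in the even case and to $-y-1$ in the odd case. So every value of $y$ occurs on an even orbit, while an odd orbit through $(x,y,0)$ uses only the values $\pm y$ and $\pm(y+1)$.

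Fix a circuit of polynomial size and fan-in at most two that computes $\pi$ and $\pi^{-1}$. Its input wires are $1,\dots,4n$, where wire $j\le n$ carries $x_j$. The wires $i^+$ and $i^-$ carry the $i$th bits of $\pi(c)$ and $\pi^{-1}(c)$. We arrange that each wire $j\le n$ is its own output and feeds only two AND gates, whose other inputs test $z=j2^n$ and $z=j2^n+1$. At all other clock values, flipping $x_j$ changes no other wire.

We use one role name $r$ and concept names $\mathsf{Fail}$, $O_i$ and $W_g^a$, for input wires $i$, wires $g$ and bits $a$. Let $K_c$ be the conjunction of the $W_i^a$ that describe $c$ on the input wires. Let $Y_w$ be the conjunction of those that describe $y=w$. The TBox $\mathcal T_0$ consists of

- the truth table of every gate, in the form $W_g^a\sqcap W_{g'}^{a'}\sqsubseteq W_{g''}^{a''}$;
- $\exists r^-.W_{i^+}^a\sqsubseteq W_i^a$, $\ \exists r.W_{i^-}^a\sqsubseteq W_i^a$ and $W_i^a\sqsubseteq O_i$;
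- $W_g^0\sqcap W_g^1\sqsubseteq\mathsf{Fail}$, $\ \exists r.\mathsf{Fail}\sqsubseteq\mathsf{Fail}$ and $\exists r^-.\mathsf{Fail}\sqsubseteq\mathsf{Fail}$;
- $\mathsf{Fail}\sqsubseteq A$ for each of these concept names $A$;
- $\top\sqsubseteq\exists r.\top\sqcap\exists r^-.\top$.

For a uniformly random $w\in\mathbb Z_{2^n}$, define
$$\mathcal T_w=\mathcal T_0\cup\{O_1\sqcap\dots\sqcap O_{4n}\sqcap Y_w\sqsubseteq\mathsf{Fail}\},\qquad\mathcal T_\infty=\mathcal T_0\cup\{K_c\sqsubseteq\mathsf{Fail}\mid c\text{ even}\}.$$
By Lemma 5, $\mathcal T_w$ belongs to the fragment.

Let $\mathcal I_c$ have domain $\mathbb Z$, with $r$ interpreted as the successor relation. Position $k$ satisfies all $O_i$ and the names $W_g^a$ that give the wire values on $\pi^k(c)$, and no other name. Then $\mathcal I_c\models\mathcal T_0$. The next lemma shows that a hypothesis cannot add anything to $\mathcal I_c$ without deriving $\mathsf{Fail}$.

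**Lemma 29.** *Let $\mathcal I$ be a connected model of $\mathcal T_0$.*

1. *If $\mathsf{Fail}^{\mathcal I}\ne\emptyset$, then every element satisfies every concept over the signature.*
2. *If $\mathsf{Fail}^{\mathcal I}=\emptyset$ and $K_c^{\mathcal I}\ne\emptyset$, then $\mathcal I$ and $\mathcal I_c$ satisfy the same CIs over the signature.*

*Proof.* In the first case, $\mathsf{Fail}$ spreads to all elements and brings every name with it. Moreover, every element has an $r$-successor and an $r$-predecessor.

In the second case, fix $e_0\in K_c^{\mathcal I}$. Relate $e$ to $k\in\mathbb Z$ if some walk from $e_0$ to $e$ has $k$ more forward than backward steps. By induction on the length of the walk, $e$ satisfies all names true at $k$ in $\mathcal I_c$. It satisfies no other name, since that would yield $\mathsf{Fail}$. All elements have neighbours in both directions, so the relation is a bisimulation for $r$ and $r^-$. It covers both domains, and related elements satisfy the same concepts. ∎

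**Lemma 30.** *Condition (A1) holds with $\varepsilon=2^{3-n}$.*

*Proof.* Let $\alpha$ be $C\sqsubseteq D$, let $\mathcal I=\mathcal I_{C,\mathcal T_0}$, and let $\mathcal T$ be $\mathcal T_w$ or $\mathcal T_\infty$. If $\mathcal I\models\mathcal T$, then $\mathcal T$ agrees with $\mathcal T_0$ on $\alpha$. Otherwise some element of $\mathcal I$ satisfies the left-hand side of an additional CI of $\mathcal T$. As $\mathcal I$ maps homomorphically to $\mathcal I_{C,\mathcal T}$, the latter contains an instance of $\mathsf{Fail}$, and $\mathcal T\models\alpha$ by Lemma 29.

It thus suffices to count the $w$ for which $\mathcal I$ satisfies exactly one of $\mathcal T_w$ and $\mathcal T_\infty$. If $\mathsf{Fail}^{\mathcal I}\neq\emptyset$, it satisfies both. Otherwise there are three cases.

- Some element satisfies $K_c$ with $c$ even. By Lemma 29, $\mathcal I$ satisfies neither TBox.
- Some element satisfies $K_c$ with $c$ odd. By Lemma 29, $\mathcal I$ satisfies $\mathcal T_\infty$, and it satisfies $\mathcal T_w$ for all but at most four $w$.
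- No element satisfies any $K_c$. Then $\mathcal I\models\mathcal T_\infty$. An element outside $C$ obtains $O_i$ only from some $W_i^a$, so only nodes of $C$ can satisfy all $O_i$. Each of them satisfies at most one $Y_w$. Hence $\mathcal I\models\mathcal T_w$ for all but at most $|C|$ values $w$. ∎

**Lemma 31.** *Every $\mathcal{ELI}$ TBox $\mathcal H$ that imitates $\mathcal T_\infty$ has size at least $2^{n-3}$.*

*Proof.* For even $c$ we have $\mathcal I_c\not\models\mathcal H$, because $\mathcal H\models\mathcal T_\infty$. For odd $c$, the model $\mathcal I_c$ shows that $\mathcal T_\infty\not\models K_c\sqsubseteq\mathsf{Fail}$, so $\mathcal H$ does not entail this CI either. Applying Lemma 29 to $\mathcal I_{K_c,\mathcal H}$ then gives $\mathcal I_c\models\mathcal H$.

Assume $|\mathcal H|<2^{n-3}$, and let $x$ have an even number of ones. After shifting, there is a configuration $c$ with first component $x$ such that some $L\sqsubseteq R\in\mathcal H$ fails at position $0$ of $\mathcal I_c$. This failure depends only on the window of positions from $-|\mathcal H|$ to $|\mathcal H|$.

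We exclude at most two indices $j\le n$. First, exclude $j$ if the clock takes the value $j2^n$ or $j2^n+1$ in the window. The window is too short for this to happen for two indices. Second, if $R$ contains names of the form $W_j^{1-x_j}$, exclude one such $j$.

Let $j$ be any other index, and let $c'$ be $c$ with $x_j$ flipped. The windows of $\mathcal I_c$ and $\mathcal I_{c'}$ coincide, except that $W_j^{x_j}$ is replaced by $W_j^{1-x_j}$. The concept $R$ still fails at $0$. Indeed, either it contains a name that is empty in both interpretations, or it does not contain the new name. Since $c'$ is odd, $\mathcal I_{c'}\models\mathcal H$, and so $L$ fails at $0$ in $\mathcal I_{c'}$. Hence $L$ contains $W_j^{x_j}$.

Thus $L$ contains $W_j^{x_j}$ for at least $n-2$ indices. It contains no $W_j^{1-x_j}$, because it is satisfied in $\mathcal I_c$. One CI therefore serves at most four of the $2^{n-1}$ choices of $x$. So $\mathcal H$ has at least $2^{n-3}$ CIs, a contradiction. ∎

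Lemmas 18, 28, 30 and 31 give the result of this section.

**Theorem 32.** *Let $(\mathcal L,\mathcal R)$ be an $\mathcal{ELI}$ fragment in which $\mathcal R$ contains an existential restriction. It is polynomial query learnable iff $\mathcal L$ is unqualified, that is, iff it is contained in DL-Lite$^\exists_{\sf horn}$.*

The hard targets differ from each other in a single propositional Horn clause. In particular, TBoxes in the common normal form with CIs $A_1\sqcap\dots\sqcap A_m\sqsubseteq B$, $\exists r.A\sqsubseteq B$ and $A\sqsubseteq\exists r.B$, where $\top$ may replace a name, are not polynomial query learnable when inverse roles are admitted. Without inverse roles they are polynomial time learnable by Theorem 9.

## 7 Related Work

**Exact Learning of TBoxes.** The closest work is KLOW. Their logics $\mathcal{EL}_{\sf lhs}$, inverse-free DL-Lite$^\exists_{\sf horn}$ and $\mathcal{EL}$ lie in three corners of Figure 1. We use their Horn algorithm as a subroutine, Section 4 extends their product algorithm, and Lemma 28 uses their merging steps. The device in Section 5.1 of letting two names imply the same hidden concept is also theirs. Duarte et al. (2018) give an algorithm for $\mathcal{EL}$ terminologies whose running time is superpolynomial in the size of the concepts and of the vocabulary. Theorem 22 shows that bounding the role depth cannot make such an algorithm polynomial, even if every CI has a concept name on one side. Ozaki (2020) surveys the area. We know of no earlier classification of the fragments between the learnable logics and $\mathcal{EL}$.

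**Other Protocols.** Konev et al. (2016) learn TBoxes from certain answers over data. They extract local counterexamples from larger ones, an idea that reappears in Lemmas 8, 14 and 28. Ozaki et al. (2020) learn terminologies up to query inseparability over a fixed ABox. Funk et al. (2021) learn a single concept or query under a known TBox. They use products of compact canonical models under $\mathcal{EL}^r$ TBoxes and prove a lower bound under $\mathcal{ELI}$ TBoxes. Their hypotheses are queries, whereas Lemma 31 has to handle arbitrary recursive TBoxes. Our relation $\Vdash$ is a variant of the structural subsumption used by Baader et al. (2012) for unification.

**Propositional Learning.** Dichotomies for learnability have been studied for Boolean formulas; see Dalmau (1999) and ten Cate (2026). The ordered list of Section 4 and the invariant of Lemma 15 go back to Angluin et al. (1992). Lemma 23 concerns certificates for DNF formulas, which were studied by Hellerstein and Raghavan (2005), and serves here only as a tool. Its proof combines Reed–Solomon codes with the XOR substitution familiar from proof complexity (Ben-Sasson, 2009).

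## 8 Conclusion

We have determined how far existential restrictions on the two sides of $\mathcal{EL}$ inclusions can be combined without losing learnability. There are exactly three learnable regimes, and polynomial time and polynomial query learnability coincide for all $\mathcal{EL}$ fragments. With inverse roles, no fragment that generates successors can go beyond DL-Lite$^\exists_{\sf horn}$.

Several cases lie outside these results. We have not treated role inclusions, nor $\mathcal{ELI}$ fragments without existential restrictions on the right. Our algorithms may use hypotheses outside the given fragment, and it would be interesting to know when this can be avoided. Finally, the lower bounds behind Theorems 22 and 32 are exponential in a fixed root of the target size, while that behind Theorem 26 is only quasi-polynomial. We do not know whether a quasi-polynomial number of queries suffices whenever $\mathcal R$ is bounded.

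## Appendix A. Proof of Lemma 23

Let $\mathbb F$ be the field with $n^2$ elements. Encode its elements bijectively by strings of $2\log_2n$ bits, with $0$ encoded by the zero string. A *table* is a bit string that consists of field elements $c_i$ and $h_{a,i}$ and of bits $y_a$, for $0\le i<n$ and $a\in\mathbb F$. It is *valid* if it satisfies the constraints
$$h_{a,0}=c_0,\qquad h_{a,i}=h_{a,i-1}+c_ia^i\quad(0<i<n),\qquad y_a=0\iff h_{a,n-1}=0.$$
Valid tables correspond bijectively to polynomials of degree less than $n$, and $y_a=0$ says that $a$ is a root. The zero polynomial has the all-zero table.

An input of $f$ is a pair $(u,v)$ of tables, so $N=O(n^3\log n)$. Let $f(u,v)=0$ iff the bitwise sum $u\oplus v$ is valid and non-zero. This function is not constant.

For Point 1, choose $a_1,\dots,a_k\in\mathbb F$ independently and uniformly, where $k=\log_2n$. Let $\varphi$ state that $u\oplus v$ violates some constraint or has $y_{a_1}=\dots=y_{a_k}=0$. This is a disjunction of polynomially many conditions, each depending on $O(\log n)$ variables. It can therefore be written as a DNF formula of polynomial size. It differs from $f$ only if $u\oplus v$ is the table of a non-zero polynomial that vanishes at all $a_i$. Such a polynomial has fewer than $n$ roots, so this has probability at most $(n/n^2)^k=n^{-\log_2n}$.

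For Point 2, note that $f(u,u)=1$ for every $u$. Let $\tau$ be a term that implies $f$ and is true at some $(u,u)$. Let $J$ be the set of bit positions $j$ such that $\tau$ mentions both $u_j$ and $v_j$.

Suppose $|J|<n$. For each position there is a linear form in $c_0,\dots,c_{n-1}$ whose vanishing forces that bit of a valid table to be zero. Fewer than $n$ such forms have a common non-zero solution. So some valid non-zero table $w$ is zero on $J$. At each position outside $J$, the term $\tau$ leaves one of the two variables free. We can thus change $(u,u)$ into an input $(u',v')$ that satisfies $\tau$ and has $u'\oplus v'=w$. But $f(u',v')=0$, a contradiction.

Hence $|J|\ge n$, and $\tau$ is true on at most a $2^{-n}$ fraction of the inputs $(u,u)$. A DNF formula for $f$ must cover all of these inputs, so it has at least $2^n$ terms. ∎
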